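# A Short Proof of Convergence to Correlated ε-Equilibria in Games with Cluster Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Namvar Gharehshiran and Krishnamurthy proposed a regret-based learning algorithm for finite games in which players observe actions only within their own cluster. Their main theorem asserts that, under sufficiently small exploration, the empirical frequency of play converges almost surely to the set of correlated $\varepsilon$-equilibria for step-size $1/n$, and weakly tracks that set for a small constant step-size. We derive both assertions from one elementary inequality, obtained by expanding a square and telescoping a cube. No differential inclusion, martingale theorem or concentration inequality is used. The tracking result allows bounded payoffs that change on a slower time scale than the algorithm adapts, with the players and action sets fixed.

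**Keywords:** Regret-based learning, correlated equilibrium, approachability, maximal inequality.

## 1 Introduction

Suppose the players of a repeated game are divided into clusters, and each player's payoff has a local and a global part. A player sees what its own cluster does, so it can compute the local payoff of any action it might have taken. Of the global payoff it learns only the realized value. Namvar Gharehshiran and Krishnamurthy [1] gave a learning algorithm that adds exact local regrets to estimated global regrets, and stated that it leads joint play to the correlated $\varepsilon$-equilibria. Their proof, presented as a sketch, passes to a differential inclusion by stochastic averaging and then establishes Lyapunov stability. Related algorithms are analyzed by such methods in [2,3]. This paper asks how little is needed to prove the theorem.

**Main Results:** We give a self-contained proof of both parts of [1, Theorem 1]. If $B$ bounds the sum of the absolute local and global payoffs, any exploration rate $\delta\in(0,1)$ below $\varepsilon/(2B)$ suffices. In a static game with step-size $1/n$, the probability that the empirical frequency is ever outside the equilibrium set after period $N$ is $O(1/N)$. With constant step-size $\gamma\to0$, tracking holds when the expected change in the payoffs is $o(\gamma)$ per period.

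The shortest earlier route we know is assembled from approachability theory, as surveyed by Perchet [4]. It has four ingredients:

- i) the orthogonality identity for invariant measures, due to Hart and Mas-Colell [5] and Foster and Vohra [6];
- ii) Blackwell's mean-square recursion [7], applied to a neighborhood of the target set to absorb a bias [4, Corollary 1.6];
- iii) an auxiliary supermartingale and Doob's inequality, to obtain almost sure convergence [4, Corollary 1.1];
- iv) a strong law or concentration bound for martingale differences, to pass from estimated to true regrets (see [8] and [4, Section 1.3.1]).

The convergence results just cited concern uniform averages, so tracking needs a further argument.

We keep i) and ii), and claim no novelty for them. The simplification is that iii), iv) and the separate convergence analysis for constant step-size are all replaced by one telescoping sum. It turns the mean-square recursion into a maximal inequality, which controls both the estimated regret and the estimation error, for both kinds of step-size.

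**Context:** Uniform exploration and importance-weighted regret estimates come from Hart and Mas-Colell [8]. The principle that second moments can force a slowly moving average to converge almost surely appears in Davenport, Erdős and LeVeque [9] and Lyons [10]. Telescoping a cube is the discrete form of integrating $(f^3)'=3f^2f'$, a device known from work on Barbalat's lemma [11]. Our contribution is to combine these ideas into a complete proof that invokes no probabilistic inequality beyond Markov's.

## 2 Regret-Based Learning in Clusters

### 2.1 Game Model

1) *Players and Actions*: The players $k=1,\dots,K$ are partitioned into clusters. Player $k$ has action set $\mathcal A^k=\{1,\dots,A^k\}$, and an action profile is written $\mathbf a=(a^k,\mathbf a^{-k})$. The players and action sets are fixed throughout.

2) *Payoffs*: In period $n\ge1$, player $k$ has payoff function $U_n^k$, where
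$$U_n^k=U_{l,n}^k+U_{g,n}^k,\qquad |U_{l,n}^k(\mathbf a)|+|U_{g,n}^k(\mathbf a)|\le B\quad\text{for all }\mathbf a, \tag{1}$$
and $B>0$ is a constant. The local part $U_{l,n}^k$ depends on the actions in the cluster of $k$. The global part $U_{g,n}^k$ depends on $a^k$ and the actions outside that cluster. The game is *static* if these functions are deterministic and independent of $n$, in which case such a $B$ always exists. Otherwise they may be random. We write $U_n=(U_n^k)_k$ and $\|U\|_\infty=\max_{k,\mathbf a}|U^k(\mathbf a)|$.

3) *Strategies*: Let $\mathcal F_n$ be the $\sigma$-field of everything determined before the actions of period $n$ are drawn, including that period's payoff functions and mixed strategies $\sigma_n^k$. Given $\mathcal F_n$, the actions $a_n^k$ are independent with laws $\sigma_n^k$.

Vectors and matrices carry the entrywise Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Positive parts $x^+$ are taken entrywise.

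### 2.2 The Learning Algorithm

The step-size $\gamma_n$, called $\epsilon_n$ in [1], is $1/n$, or $1/(n+1)$, or a constant $\gamma\in(0,1)$. All three choices occur in [1], and all satisfy $(1-\gamma_n)\gamma_{n-1}\le\gamma_n$ for $n\ge2$. For any sequence $x=(x_n)_{n\ge1}$, define its running average by
$$[x]_0=0,\qquad [x]_n=(1-\gamma_n)[x]_{n-1}+\gamma_nx_n. \tag{2}$$

We describe the algorithm for one player and omit the index $k$. Put
$$l_n(j)=U_{l,n}^k(j,\mathbf a_n^{-k}),\qquad g_n(j)=U_{g,n}^k(j,\mathbf a_n^{-k}),\qquad u_n=l_n+g_n.$$
After period $n$ the player knows the whole vector $l_n$, but only the entry $g_n(a_n)$ of $g_n$.

**Algorithm 1** ([1]). Fix $0<\delta<1$ and set $R_0=0$. In each period $n\ge1$:

1) **Action Selection:** Draw $a_n$ from
$$\sigma_n(i)=(1-\delta)\mu_n(i)+\delta/A, \tag{3}$$
where $\mu_n$ is a probability vector satisfying
$$\sum_i\mu_n(i)R_{n-1}^+(i,j)=\mu_n(j)\sum_iR_{n-1}^+(j,i)\quad\text{for all }j. \tag{4}$$

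2) **Regret Update:** Set $R_n=[Y]_n$, where
$$\begin{aligned}Y_n(i,j)={}&\big(l_n(j)-l_n(i)\big)\mathbb I\{a_n=i\}\\&+\frac{\sigma_n(i)}{\sigma_n(j)}g_n(j)\mathbb I\{a_n=j\}-g_n(i)\mathbb I\{a_n=i\}.\end{aligned} \tag{5}$$

*Remark 1.* In [1] the two lines of (5) are averaged separately, giving matrices $\bar\alpha_n$ and $\bar\beta_n$. Only their sum $R_n$ affects play. There, $\mu_n$ is specified as an invariant measure for the transition probabilities $R_{n-1}^+(i,j)/\xi$, $i\ne j$, with $\xi$ a large enough constant. Equation (4) is this invariance condition with $\xi$ cancelled. If it has several solutions, any of them may be used.

## 3 Global Behavior and Its Convergence

### 3.1 Empirical Play and Correlated ε-Equilibrium

Let $\mathbf e_n$ be the point mass at the profile $\mathbf a_n$. The total weight $m_n=[1]_n$ equals $1$, $n/(n+1)$ or $1-(1-\gamma)^n$ for the three step-sizes, and $\pi_n=[\mathbf e]_n/m_n$ is a probability distribution. The *global behavior* of [1] is
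$$\bar{\mathbf z}_n=\begin{cases}\frac1n\sum_{\tau\le n}\mathbf e_\tau=\pi_n&\text{for decreasing step-size},\\[2pt]\gamma\sum_{\tau\le n}(1-\gamma)^{n-\tau}\mathbf e_\tau=m_n\pi_n&\text{for constant step-size}.\end{cases} \tag{6}$$

**Definition 1.** The set $\mathcal C_\varepsilon(U)$ of correlated $\varepsilon$-equilibria for payoffs $U$ consists of the distributions $\pi$ on action profiles such that
$$\sum_{\mathbf a^{-k}}\pi(i,\mathbf a^{-k})\big(U^k(j,\mathbf a^{-k})-U^k(i,\mathbf a^{-k})\big)\le\varepsilon\quad\text{for all }k\text{ and all }i,j\in\mathcal A^k. \tag{7}$$
In a static game we write $\mathcal C_\varepsilon$. Euclidean distance to a set is denoted by $d$.

The phrase "weakly tracks" is not formally defined in [1]. We follow the formulation that the same authors, with Hoiles, use in [3, Theorem 4.1 and Remark 4.1]. Time is rescaled to $t=\gamma n$ and shifted by any amount tending to infinity. The distance to the equilibrium set must then tend to zero in probability as $\gamma\to0$, provided the game is static or changes on a slower time scale. We prove this uniformly over bounded intervals of rescaled time.

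### 3.2 Convergence and Tracking

**Theorem 1.** *Let $\varepsilon>0$. In the model of Section 2.1, suppose every player follows Algorithm 1 with $\delta<\hat\delta(\varepsilon):=\varepsilon/(2B)$.*

*(a) If the game is static and $\gamma_n=1/n$ or $1/(n+1)$, then*
$$\mathbb P\big(\bar{\mathbf z}_n\notin\mathcal C_\varepsilon\text{ for some }n\ge N\big)=O(1/N).$$
*Hence, almost surely, $d(\bar{\mathbf z}_n,\mathcal C_\varepsilon)=0$ for all large $n$.*

*(b) Let $\gamma_n=\gamma$, and suppose $\mathbb E\|U_{n+1}-U_n\|_\infty\le\rho$ for all $n$. There are positive constants $c,t_0$, depending only on $\varepsilon,\delta,B$ and $A^1,\dots,A^K$, such that for all integers $N\ge t_0/\gamma$ and all $T\ge0$,*
$$\mathbb P\big(\pi_n\notin\mathcal C_\varepsilon(U_n)\text{ for some }n\in[N,N+T/\gamma]\big)\le c\,(1+T)\Big(\gamma+\frac\rho\gamma\Big). \tag{8}$$
*Hence, if $\gamma\to0$, $\rho/\gamma\to0$ and $\gamma N\to\infty$ with the other parameters fixed, then*
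$$\max_{N\le n\le N+T/\gamma}d\big(\bar{\mathbf z}_n,\mathcal C_\varepsilon(U_n)\big)\to0\quad\text{in probability}.$$

Part (a) is the almost sure assertion of [1, Theorem 1]. Part (b) is the tracking assertion, and includes static games as the case $\rho=0$.

*Remark 2.* In [1] the theorem is also read as saying that $\bar{\mathbf z}_n$ eventually stays within distance $\varepsilon$ of $\mathcal C_0$. This follows from (a) with a possibly smaller threshold on $\delta$. Indeed, the compact sets $\mathcal C_{\varepsilon'}$ decrease to $\mathcal C_0$ as $\varepsilon'\downarrow0$, so one of them lies in the $\varepsilon$-neighborhood of $\mathcal C_0$.

*Proof.* We prove one inequality, apply it twice to each player, and read off both parts.

**1)** *A Maximal Inequality.* Let $w_n,v_n$ be random vectors with $w_0=0$, and let $L$ be a constant. Suppose that for all $n\ge1$,
$$\|w_n\|\le\|(1-\gamma_n)w_{n-1}+\gamma_nv_n\|,\qquad\|v_n\|\le L,\qquad\mathbb E\langle w_{n-1},v_n\rangle=0. \tag{9}$$
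We claim that for $1\le N\le N'\le\infty$, with $N$ finite,
$$\mathbb E\sup_{N\le n\le N'}\|w_n\|^3\le L^3s,\qquad\text{where }s=\gamma_N+3\sum_{N<n\le N'}\gamma_n^2. \tag{10}$$

First, $\mathbb E\|w_n\|^2\le L^2\gamma_n$. This is clear for $n=1$. For $n\ge2$, expanding the square in (9) gives, by induction,
$$\mathbb E\|w_n\|^2\le L^2\big((1-\gamma_n)^2\gamma_{n-1}+\gamma_n^2\big)\le L^2\big((1-\gamma_n)\gamma_n+\gamma_n^2\big)=L^2\gamma_n.$$

Next, (9) gives $\|w_n\|\le(1-\gamma_n)\|w_{n-1}\|+\gamma_nL$. Thus $\|w_n\|\le L$ and $\|w_n\|-\|w_{n-1}\|\le\gamma_nL$. By convexity, $x^3-y^3\le3x^2(x-y)$ for $x,y\ge0$. Telescoping therefore yields
$$\sup_{N\le n\le N'}\|w_n\|^3\le L\|w_N\|^2+3L\sum_{N<n\le N'}\gamma_n\|w_n\|^2.$$
Taking expectations proves (10).

**2)** *The Regret of One Player.* Fix a player $k$ and define
$$X_n(i,j)=\big(u_n(j)-u_n(i)\big)\mathbb I\{a_n=i\},\qquad b_n(i,j)=\frac\delta A\big(u_n(j)-u_n(i)\big).$$
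The matrix $D_n=[X]_n$ is the player's true regret, and $b_n$ is the bias caused by exploration. By (1), $\|b_n\|\le\eta:=2B\delta$. Since $\sigma_n(j)\ge\delta/A$, all entries of $X_n$, $Y_n$ and $b_n$ have absolute value at most $2AB/\delta$. Hence $X_n-Y_n$ and $Y_n-b_n$ have norm at most $L_k:=4A^2B/\delta$.

Let $\mathbb E_n$ denote expectation given $\mathcal F_n$ and $\mathbf a_n^{-k}$. This conditioning fixes the past and $l_n,g_n,b_n$, while $a_n$ still has law $\sigma_n$. Therefore
$$\mathbb E_nX_n(i,j)=\mathbb E_nY_n(i,j)=\sigma_n(i)\big(u_n(j)-u_n(i)\big). \tag{11}$$
By (2) and (11), **the pair $(w_n,v_n)=(D_n-R_n,\;X_n-Y_n)$ satisfies (9)** with $L=L_k$.

Next, (3) and (11) give
$$\mathbb E_n\langle R_{n-1}^+,Y_n-b_n\rangle=(1-\delta)\sum_{i,j}\mu_n(i)R_{n-1}^+(i,j)\big(u_n(j)-u_n(i)\big)=0, \tag{12}$$
because the coefficient of each $u_n(j)$ vanishes by (4).

Shorten $R_n^+$ by $\eta$: let $W_n$ be the nonnegative multiple of $R_n^+$ with norm $(\|R_n^+\|-\eta)^+$. Then $\|R_n^+-W_n\|\le\eta$, and (12) gives $\mathbb E_n\langle W_{n-1},Y_n-b_n\rangle=0$. Since $R_n\le(1-\gamma_n)R_{n-1}^++\gamma_nY_n$ entrywise,
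$$\begin{aligned}\|R_n^+\|&\le\|(1-\gamma_n)R_{n-1}^++\gamma_nY_n\|\\&\le\|(1-\gamma_n)W_{n-1}+\gamma_n(Y_n-b_n)\|+(1-\gamma_n)\eta+\gamma_n\eta.\end{aligned}$$
Subtracting $\eta$ and taking positive parts shows that **the pair $(w_n,v_n)=(W_n,\;Y_n-b_n)$ also satisfies (9)** with $L=L_k$.

Finally, every entry of the true regret obeys
$$D_n(i,j)\le\|R_n^+\|+\|D_n-R_n\|\le\eta+\|W_n\|+\|D_n-R_n\|.$$
Put $\theta=(\varepsilon-\eta)/4$, which is positive because $\delta<\hat\delta(\varepsilon)$. Apply (10) and Markov's inequality to the last two norms, and sum over the players. With $c_0=2\theta^{-3}\sum_kL_k^3$, we obtain
$$\mathbb P\big(D_n^k(i,j)>\eta+2\theta\text{ for some }k,i,j\text{ and some }N\le n\le N'\big)\le c_0s. \tag{13}$$

**3)** *From Regret to Equilibrium.* Take $N$ large enough that $m_N\ge1-\theta/\varepsilon$. For constant step-size, $\gamma N\ge t_0:=\log(\varepsilon/\theta)$ suffices. Then
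$$\eta+3\theta=\varepsilon-\theta\le\varepsilon m_n\quad\text{for all }n\ge N. \tag{14}$$

For (a), the left side of (7) at $\pi=\pi_n$ equals $D_n^k(i,j)/m_n$. By (14), $\pi_n\in\mathcal C_\varepsilon$ for all $n\ge N$ outside the event in (13) with $N'=\infty$. Here $s\le4/N$, which gives the stated bound. Letting $N\to\infty$ gives the almost sure assertion.

For (b), take $N'=N+\lfloor T/\gamma\rfloor$, so that $s\le(1+3T)\gamma$. The left side of (7) at $\pi=\pi_n$ and $U=U_n$ is at most $(D_n^k(i,j)+2V_n)/m_n$, where
$$V_n=\gamma\sum_{\tau\le n}(1-\gamma)^{n-\tau}\|U_n-U_\tau\|_\infty.$$
We have $V_1=0$, and the triangle inequality gives $V_n\le(1-\gamma)V_{n-1}+\|U_n-U_{n-1}\|_\infty$. Hence $\mathbb EV_N\le\rho/\gamma$, and
$$\mathbb E\max_{N\le n\le N'}V_n\le\mathbb EV_N+(N'-N)\rho\le(1+T)\rho/\gamma.$$
By (14), $\pi_n\in\mathcal C_\varepsilon(U_n)$ throughout $[N,N']$ unless the event in (13) occurs or this maximum exceeds $\theta/2$. The probability in (8) is thus at most
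$$c_0(1+3T)\gamma+\frac{2(1+T)\rho}{\theta\gamma},$$
which proves (8). The last assertion follows because $\|\bar{\mathbf z}_n-\pi_n\|\le(1-\gamma)^n\le e^{-\gamma N}$ for $n\ge N$. ∎

## 4 Example

The regret bound (13) places no restriction on how fast the payoffs change. For tracking, however, the hypothesis $\rho=o(\gamma)$ cannot be weakened to $\rho=O(\gamma)$.

Take one player with two actions and zero local payoff. Let the global payoff vector switch between $(1,0)$ and $(0,1)$ with probability $\gamma$, independently in each period, so that $\rho=\gamma$. For $\varepsilon=1/4$, the two equilibrium sets are $\{\pi(2)\le1/4\}$ and $\{\pi(2)\ge3/4\}$. They are at distance at least $1/2$.

Since $\bar{\mathbf z}_n$ moves by at most $2\gamma$ per period, its distance to the current equilibrium set is at least $1/4-\gamma$ either just before or just after a switch. For $T>0$, a switch occurs within $[N,N+T/\gamma]$ with probability tending to $1-e^{-T}>0$. The convergence in Theorem 1(b) therefore fails in this game, whatever algorithm is used.

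## 5 Conclusion

Both the estimation error of Algorithm 1 and its positive regret, shortened by the exploration bias, satisfy the recursion (9). The maximal inequality (10) for that recursion gives almost sure convergence in static games, and tracking when bounded payoffs change slowly relative to the step-size. The cluster structure enters only through the regret estimate (5), of which the proof uses two properties: it is bounded, and it is conditionally unbiased.
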